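\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks]{hyperref}

\newcommand{\BE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\CA}{\mathcal{A}}
\newcommand{\CM}{\mathcal{M}}
\newcommand{\CJ}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Span}{Span}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A Short Regret Analysis for Non-Stationary Representation Learning\\ in Sequential Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit sequential linear bandits in which the tasks share a low-dimensional representation that changes at unknown times. Qin, Menara, Oymak, Ching, and Pasqualetti stated a regret bound for this problem, achieved by an algorithm called CD-RepL. We show that the statement is false for CD-RepL as specified, because its change test can miss an orthogonal change. We then give a short, elementary proof of the same bound, for all values of the parameters, for a modified algorithm. This algorithm probes each task for a random number of rounds and explores the task only if the probe raises an alarm. The proof needs neither task diversity nor a separation between environments, and it uses no subspace perturbation theory.
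\end{abstract}

\section{Introduction}

A learner who meets many related tasks should not have to start each one from nothing. If the tasks depend on a few common features, then these features can be learned once and reused. The difficulty is that they may stop being relevant without warning.

Qin et al.~\cite{Qin} model this situation by $S$ linear bandits of dimension $d$, played in sequence for $N$ rounds each. The sequence splits into $m$ environments, and the tasks of each environment lie in a subspace of dimension $r$. Their main result \cite[Theorem~3]{Qin} is a regret bound with leading terms $\tilde O(dr\sqrt{mSN}+Sr\sqrt N)$, against $Sd\sqrt N$ for independent play. The argument recovers each subspace, using the matrix Bernstein inequality and the Davis--Kahan theorem. It then locates each change, using random projections and a case analysis of timely, late, and false alarms. We show that the bound requires neither of these two steps.

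\textbf{Related Work.\;}
Explore-then-commit policies on ellipsoids go back to \cite{RT}, and their use inside an estimated subspace to \cite{Yang21}. For a single environment without task diversity, Duong, Wang, and Zhang \cite{DWZ24,DWZ26} explore tasks at a fixed random rate, at a cost of order $d(SN)^{2/3}$ or more in their bounds. A different model with a moving subspace is treated in \cite{KH}. Updating a representation only when a task fails to fit is an idea from lifelong learning \cite{BBV,CLV}. The closest argument to ours is that of Yang et al.~\cite{Yang22}, who bring this idea to bandits and count the updates with the elliptical potential of \cite{DHK,APS}. They consider one environment and tasks of known norm, and a gap in their proof is reported in \cite{DWZ24}.

Several other ingredients are borrowed. Probing the orthogonal complement of the current estimate is due to \cite{Qin}. Sampling vectors in proportion to their squared residuals comes from low-rank approximation \cite{DRVW,BLVZ}. Tests at a random scale appear in \cite{AGO}, self-shortening windows in \cite{BG}, and products of two half-sample estimates in \cite{Kong}.

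\textbf{Contribution.\;}
Theorem~3 of \cite{Qin} cannot be proved verbatim: CD-RepL has regret linear in $N$ on an instance that satisfies all its hypotheses. A second example shows that a better test with the same number of probes would not rescue it. We therefore change the algorithm and keep the model and the bound. We retain the two single-task routines of \cite{Qin}, replace the test, and use a sliding window in place of the warm-up, the exploration schedule, and the restarts.

The simplification comes from one observation. A probe of random length is cheap on average, yet it raises an alarm with probability $p_s$ roughly proportional to the squared distance from task $s$ to the current subspace. A determinant argument then bounds $\sum_s p_s^2$ within an environment, and the Cauchy--Schwarz inequality bounds $\sum_s p_s$, which controls the regret. This reasoning holds whatever the state of the algorithm when the environment begins, so changes need no separate analysis. No result of \cite{Qin} is used.

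\textbf{Organization.\;}
Section~\ref{sec:setup} states the model and the target bound. Sections~\ref{sec:learn} and~\ref{sec:test} describe the learning rule and the test, and Section~\ref{sec:main} combines them. Section~\ref{sec:examples} contains the counterexamples, on which the proof does not depend, and Section~\ref{sec:end} concludes. The four lemmas are proved in the Appendix.

\textbf{Notation.\;}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_1,\dots,e_d$ for the standard basis, and $\lambda_i(A)$ for the $i$th largest eigenvalue of a symmetric matrix $A$. Let $T=SN$. Both $f\lesssim g$ and $f=\tilde O(g)$ mean $f\le Cg\log^c(2T)$. Here $c$ is absolute, and $C$ depends only on $\theta_{\min}$, $\theta_{\max}$, and the extreme eigenvalues of $M$ in Assumption~\ref{as}. These quantities are also absorbed into constants in \cite[Lemmas~1 and~2]{Qin}.

\section{Problem Setup}\label{sec:setup}

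The tasks $\theta_1,\dots,\theta_S\in\R^d$ are fixed in advance. In round $t\le T$, the agent chooses $x_t\in\CA$ and observes
\[
y_t=x_t^\top\theta_{\lceil t/N\rceil}+\eta_t .
\]
Given the past and $x_t$, the noise is $1$-sub-Gaussian, that is, $\BE e^{\mu\eta_t}\le e^{\mu^2/2}$ for all real $\mu$. The indices $1,\dots,S$ split into consecutive intervals $\CS_1,\dots,\CS_m$, called environments, of lengths $\tau_1,\dots,\tau_m$. The tasks of each environment lie in a subspace of dimension $r<d$. The agent knows $\CA,d,r,N$, and $S$, but not the environments or their number. As in \cite{Qin}, $S$ enters the algorithm only through a logarithm. The regret is
\[
R_T=\sum_{t=1}^T\max_{x\in\CA}\,(x-x_t)^\top\theta_{\lceil t/N\rceil}.
\]

\begin{assumption}[Linear bandits]\label{as}
The action set is $\CA=\{x:x^\top M^{-1}x\le1\}$ with $M\succ0$, and $0<\theta_{\min}\le\|\theta_s\|\le\theta_{\max}$ for every $s$.
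\end{assumption}

\textbf{The Target Bound.\;}
Qin et al.\ impose two more conditions. First, any $\ell$ consecutive tasks of an environment satisfy $\lambda_r(\ell^{-1}\sum\theta_s\theta_s^\top)\ge\nu/r$. Second, all principal angles between consecutive subspaces have sine at least $\kappa\in(0,1]$. With $\lambda_0$ denoting the length of the exploratory actions, their bound is
\begin{equation}\label{eq:target}
\BE[R_T]=\tilde O\Big(\sum_{k=1}^m\Big(dr+\frac{dr}{\lambda_0^2\nu^2}+\frac{d\ell}{r}\Big)\sqrt{\tau_kN}+Sr\sqrt N+Sn_{\rm det}+mbdr\sqrt{N\ell}+2m\Big),
\end{equation}
where
\[
n_{\rm det}=\Big\lceil\frac{9(d-r)\log(2S^2N)}{\theta_{\min}^2\lambda_0^2\kappa^2}\Big\rceil,\qquad
b=\Big\lceil\frac{9dr\theta_{\max}^2n_{\rm det}}{4\nu^2\sqrt{\ell N}(d-r)\log(2S^2N)}\Big\rceil .
\]
We will use only Assumption~\ref{as}.

\textbf{Two Reductions.\;}
The substitution $x\mapsto M^{-1/2}x$, $\theta\mapsto M^{1/2}\theta$ preserves rewards and dimensions, and it changes $\theta_{\min}$ and $\theta_{\max}$ by constant factors. We may thus take $\CA$ to be the unit ball. Next, put $\Lambda=\lceil10\log(2T)\rceil$. We may assume that
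\begin{equation}\label{eq:large}
N\ge\max\{4d,\,4\Lambda,\,\theta_{\max}^2\}.
\end{equation}
Otherwise every policy has $R_T\le2\theta_{\max}SN\lesssim Sd$, which is within the bound of Theorem~\ref{thm} below.

\section{Representation Learning from Explored Tasks}\label{sec:learn}

Fix an integer $\gamma\in\{1,\dots,r\}$. The choice $\gamma=r$ will give \eqref{eq:target}. Set
\[
h=\Big\lfloor\min\Big\{\sqrt N,\frac N{4d}\Big\}\Big\rfloor,\qquad w=\gamma^2d,\qquad \xi=\frac{10\gamma d\Lambda}{h}.
\]
Since $h\ge\sqrt N/2$ or $h\ge N/(8d)$, we have
\begin{equation}\label{eq:h}
N/h\le2\sqrt N+8d,\qquad \min\{N,Nd/h\}\le8dh .
\end{equation}

\subsection{Playing a single task}

To \emph{commit} to a vector $v$ is to play a unit vector $x$ with $v=\|v\|x$ for the rest of the task. The next two routines are those of \cite{Qin}, except that RepE has a different exploration length and records the two halves of its sample separately. A routine stops when its task runs out of rounds.

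\textbf{RepE.} Play each $e_i$ for $h$ rounds, and let $\hat\theta_s\in\R^d$ collect the average rewards. Repeat this to obtain $\hat\theta_s'$. Commit to $(\hat\theta_s+\hat\theta_s')/2$. A task played in this way is called \emph{explored}.

\textbf{RepT.} Given $\hat B\in\R^{d\times r}$ with orthonormal columns, play each column for $\lceil\sqrt N\rceil$ rounds, and let $\hat\alpha\in\R^r$ collect the average rewards. Commit to $\hat B\hat\alpha$.

With $\hat B$ the estimate held when task $s$ begins, define the \emph{residual} of the task by
\[
z_s=(I-\hat B\hat B^\top)\theta_s,\qquad \eps_s=\|z_s\| .
\]

\begin{lemma}[Regret of RepE and RepT]\label{lem:single}
Given the past, the expected regret on task $s$ is $\lesssim dh$ for RepE, and $\lesssim r\sqrt N+N\eps_s^2$ for RepT.
\end{lemma}

\subsection{Updating the representation}

For a set $\CJ$ of explored tasks, let
\[
W_\CJ=\sum_{s\in\CJ}\theta_s\theta_s^\top,\qquad
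\hat W_\CJ=\frac12\sum_{s\in\CJ}\big(\hat\theta_s\hat\theta_s'^\top+\hat\theta_s'\hat\theta_s^\top\big).
\]
The agent keeps a memory $\CM$, which is initially empty. After exploring a task, it appends the task to $\CM$. It then deletes entries, oldest first, until
\begin{equation}\label{eq:memory}
|\CM|\le w\quad\text{and}\quad\lambda_{r+1}(\hat W_\CM)\le\xi .
\end{equation}
The columns of $\hat B$ are orthonormal eigenvectors for the $r$ largest eigenvalues of $\hat W_\CM$.

A \emph{window} is a set of at most $w$ tasks that are consecutive among the explored ones. Thus $\CM$ is a window after every update. The next two lemmas hold for any rule that decides whether to explore a task before RepE draws its samples.

\begin{lemma}[Accuracy on windows]\label{lem:window}
With probability at least $1-1/T$, every window $\CJ$ satisfies
\begin{equation}\label{eq:sandwich}
\tfrac12W_\CJ-\xi I\preceq\hat W_\CJ\preceq\tfrac32W_\CJ+\xi I .
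\end{equation}
\end{lemma}

\begin{lemma}[Total residual of explored tasks]\label{lem:potential}
On the event of Lemma~\ref{lem:window}, an environment $\CS_k$ with $K$ explored tasks satisfies
\[
\sum_{s\in\CS_k\ \mathrm{explored}}\min\Big\{1,\frac{\eps_s^2}{5\xi}\Big\}\le r\Lambda\Big(1+\frac Kw\Big).
\]
\end{lemma}

Lemma~\ref{lem:potential} does not say that $\hat B$ approaches the true subspace, and it allows $\CM$ to contain tasks from earlier environments. This is why diversity and separation play no role.

\section{Outlier Detection by Probes of Random Length}\label{sec:test}

By Lemma~\ref{lem:single}, exploring task $s$ costs about $dh$, whereas its residual costs about $N\eps_s^2$ under transfer. Denote the ratio by
\[
\rho_s=\frac{N\eps_s^2}{dh}.
\]
We want to explore with probability about $\min\{1,\rho_s\}$. To do so, we draw $U$ uniformly from $(0,1)$ and probe just long enough to see whether $\rho_s$ exceeds $U$, up to logarithmic factors.

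\textbf{Probe.} Draw $U$ and uniform sign vectors $\sigma_1,\dots,\sigma_\Lambda\in\{\pm1\}^d$, all independent. Play each action $(I-\hat B\hat B^\top)\sigma_j/\sqrt d$ for
\[
n=\Big\lfloor\min\Big\{\frac N{hU},\frac N{2\Lambda}\Big\}\Big\rfloor
\]
rounds. Raise an alarm if one of the $\Lambda$ average rewards exceeds $2\sqrt{\Lambda/n}$ in absolute value.

These actions lie in the unit ball, and $n\ge1$. The probe uses at most $N/2$ rounds, so RepE can still draw its $2dh\le N/2$ samples. Let $p_s$ be the probability of an alarm, given the history before task $s$.

\begin{lemma}[Cost and power of the probe]\label{lem:probe}
Given this history, the expected regret of the probe is $\lesssim\sqrt N+d$. Moreover,
\[
\text{\rm(a)}\quad p_s\le\min\{1,\rho_s\}+1/T,\qquad\qquad
\text{\rm(b)}\quad(1-p_s)N\eps_s^2\lesssim dh\,p_s+d .
\]
\end{lemma}

Part (a) says that small residuals rarely cause an alarm. Part (b) says that the expected cost of a missed residual is covered by the expected cost of exploring.

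\section{The Main Algorithm: RP-RepL}\label{sec:main}

\subsection{RP-RepL}

Algorithm~\ref{alg}, random-probe representation learning, puts the pieces together.

\begin{algorithm}[ht]
\caption{RP-RepL}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $\gamma$. \quad\textbf{Initialize:} $\CM=\emptyset$, $\hat B=[e_1,\dots,e_r]$.
\For{$s=1,\dots,S$}
\State run the probe
\If{there is an alarm}
\State finish the task with RepE, and append $s$ to $\CM$
\State delete the oldest entries of $\CM$ until \eqref{eq:memory} holds, and recompute $\hat B$
\Else
\State finish the task with RepT
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bound of RP-RepL]\label{thm}
Under Assumption~\ref{as}, for every $\gamma\in\{1,\dots,r\}$, the regret of RP-RepL satisfies
\begin{equation}\label{eq:main}
\BE[R_T]=\tilde O\Big(\sum_{k=1}^m d\sqrt{\gamma r\tau_kN}+Sr\sqrt N+\frac{Sdr}{\gamma}\Big).
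\end{equation}
In particular, RP-RepL with $\gamma=r$ satisfies \eqref{eq:target}.
\end{theorem}

Since $\sum_k\sqrt{\tau_k}\le\sqrt{mS}$, the other extreme choice of $\gamma$ gives the following bound.

\begin{corollary}\label{cor}
If $N\ge d^2$, then RP-RepL with $\gamma=1$ satisfies $\BE[R_T]=\tilde O(d\sqrt{rmSN}+Sr\sqrt N)$.
\end{corollary}

\begin{remark}[Performance comparison]
The first term in Corollary~\ref{cor} is smaller by a factor $\sqrt r$ than the corresponding term of \cite{Qin}. For $m=1$, the corollary also improves on the bound $\tilde O(Sr\sqrt N+d(SN)^{2/3}+Sd^2+Nr)$ obtained without task diversity in \cite{DWZ26}.
\end{remark}

\subsection{Analysis of Theorem~\ref{thm}}

\begin{proof}[Proof of Theorem~\ref{thm}]
Fix an environment of length $\tau$, and let all sums run over its tasks. Let $\bar K=\BE\sum_sp_s$ be the expected number of these tasks that are explored.

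By Lemmas~\ref{lem:single} and~\ref{lem:probe}, the expected regret on task $s$, given the history before it, is
\[
\lesssim(\sqrt N+d)+p_s\,dh+(1-p_s)(r\sqrt N+N\eps_s^2)\ \lesssim\ r\sqrt N+d+dh\,p_s .
\]
Hence the expected regret in the environment is
\begin{equation}\label{eq:env}
\lesssim\tau(r\sqrt N+d)+dh\bar K .
\end{equation}

To bound $\bar K$, put $\beta=50\gamma\Lambda N/h^2$. Then $\rho_s=\beta\eps_s^2/(5\xi)$ and $\beta\ge1$, so $\min\{1,\rho_s\}\le\beta\min\{1,\eps_s^2/(5\xi)\}$. It follows that
\[
\frac{\bar K^2}{\tau}\ \le\ \BE\sum_sp_s^2\ \le\ 1+\BE\sum_{s\ \mathrm{explored}}\min\{1,\rho_s\}\ \le\ 2+\beta r\Lambda\Big(1+\frac{\bar K}w\Big).
\]
The first step is the Cauchy--Schwarz inequality. The second applies Lemma~\ref{lem:probe}(a) to one factor $p_s$, and uses that $\rho_s$ is determined before task $s$ begins. The third is Lemma~\ref{lem:potential}; the event on which Lemma~\ref{lem:window} fails contributes at most $\tau/T\le1$.

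Solving this quadratic inequality gives $\bar K\lesssim\sqrt{\beta r\tau}+\beta r\tau/w$. By \eqref{eq:h},
\[
dh\bar K\ \lesssim\ d\sqrt{\gamma r\tau N}+\frac{\tau r}{\gamma}\cdot\frac Nh\ \lesssim\ d\sqrt{\gamma r\tau N}+\frac{\tau r}\gamma(\sqrt N+d).
\]
Substituting into \eqref{eq:env} and summing over the environments proves \eqref{eq:main}, because $1\le\gamma\le r$.

For $\gamma=r$, the first two terms of \eqref{eq:main} occur in \eqref{eq:target}. The third is $Sd=Sr+S(d-r)\lesssim Sr\sqrt N+Sn_{\rm det}$, since $\kappa\le1$ and $\lambda_0^2\le\|M\|$.
\end{proof}

\section{Illustrative Examples}\label{sec:examples}

Two examples explain why the algorithm had to change. CD-RepL explores $bL$ tasks as a warm-up, where $L=\Theta(\ell)$. In cycle $j=b+1,b+2,\dots$, it then explores $L$ tasks and plays $jL$ tasks with RepT. Each exploration draws $dr\sqrt{N/L}$ samples, and $\hat B$ consists of the top $r$ eigenvectors of the sum of the outer products of the estimates. After the warm-up, each task begins with $n_{\rm det}$ probing actions. The algorithm restarts if their reward vector $Y$ satisfies
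\[
\Big|\frac{\|Y\|}{\sqrt{n_{\rm det}}}-1\Big|>\xi_{\rm det}:=2\sqrt{\frac{\log(2S^2N)}{n_{\rm det}}}.
\]
In both examples $d=2$, $r=\ell=1$, $\CA$ is the unit disc, $\lambda_0=1$, and the noise is independent standard Gaussian. We fix $S$ and $L$ and let $N\to\infty$. Then $n_{\rm det}=\Theta(\log N)$, eventually $b=1$, and the right side of \eqref{eq:target} is $\tilde O(\sqrt N)$.

\textbf{A Missed Orthogonal Change.\;}
Take two environments, whose tasks equal $e_1/4$ and $e_2/4$, respectively. All hypotheses of \cite{Qin} hold, with $\theta_{\min}=\theta_{\max}=1/4$, $\nu=1/16$, and $\kappa=1$. Let the second environment begin at a task that the alarm-free schedule assigns to RepT. Both environments can be arbitrarily long.

Here $\xi_{\rm det}\to1/6$. The mean rewards $\mu$ of the probing actions have entries in $[-1/4,1/4]$. By the law of large numbers,
\[
\|Y\|^2/n_{\rm det}=1+\|\mu\|^2/n_{\rm det}+o(1)
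\]
in probability. The test statistic is therefore at most $\sqrt{17/16}-1+o(1)\le1/32+o(1)$. So, with probability tending to one, no alarm is ever raised, and $\hat B=\pm e_1+o(1)$ when the change occurs. RepT plays only in $\Span(\hat B)$, and hence
\[
\BE[R_T]\ge(1/4-o(1))N .
\]
This contradicts \cite[Theorem~3]{Qin}. The smaller threshold in \cite[Lemma~3]{Qin} tends to $1/24$ and fails in the same way. The proof of that lemma treats the norms of signal and noise as adding, whereas it is their squares that add.

\textbf{A Change during the Warm-up.\;}
Now replace the test by any rule that uses $O(\log N)$ rounds and, whatever the past, passes a unit task in $\Span(\hat B)$ with probability at least $1/2$. Take $L=2$ and $\phi=N^{-1/8}$. Consider five unit tasks at angles $\pi/6,-\pi/6,\phi,\phi,\phi$ from $e_1$, so that $m=3$ and $\kappa\ge1/2$.

Without alarms, the first four tasks are explored, with errors of order $N^{-1/4}=o(\phi)$ in probability. The first two have $\sum\theta_s\theta_s^\top=\operatorname{diag}(3/2,1/2)$. Thus $\hat B$ is at angle $o(\phi)$ after the warm-up, and at angle $(2/3+o(1))\phi$ after task~4. Each of the three tested tasks is then within $O(\phi)$ of a unit vector in $\Span(\hat B)$, and the corresponding laws of the test data have Kullback--Leibler divergence $O(\phi^2\log N)\to0$. By Pinsker's inequality, all three tasks pass with probability at least $1/8-o(1)$. RepT then loses $\Omega(N\phi^2)=\Omega(N^{3/4})$ on task~5, so \eqref{eq:target} fails again.

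\section{Concluding Remarks}\label{sec:end}

The regret bound of Qin et al.\ is attainable, although not by CD-RepL as specified. Once a task is explored with probability proportional to its squared residual, the bound follows from a determinant argument and the Cauchy--Schwarz inequality. We do not know whether the bound of Corollary~\ref{cor} is attainable for all $N<d^2$, or whether the method extends to action sets without curvature.

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{subsection}{0}

Besides basic linear algebra and Markov's inequality, we use three textbook facts.
\begin{itemize}
\item[(F1)] If each $\eta_i$ is $1$-sub-Gaussian given its predecessors and $c$ is a fixed unit vector, then $X=\sum_ic_i\eta_i$ is $1$-sub-Gaussian. In particular, $\BE X^2\le1$ and $\Pr[|X|>a]\le2e^{-a^2/2}$ for $a>0$. Uniform signs are $1$-sub-Gaussian.
\item[(F2)] (Paley--Zygmund.) If $Z\ge0$ and $0<\BE Z^2<\infty$, then $\Pr[Z\ge\BE Z/4]\ge\frac9{16}(\BE Z)^2/\BE Z^2$.
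\item[(F3)] For $0<\delta\le1$, the unit sphere of $\R^d$ contains a $\delta$-net of at most $(3/\delta)^d$ points \cite[Corollary~4.2.13]{Ver}.
\end{itemize}
We also note that $\xi\ge20/T$, and that $\|W_\CJ\|\le S\theta_{\max}^2\le T$ for every $\CJ$, by \eqref{eq:large}.

\subsection{Proof of Lemma~\ref{lem:single}}

This argument is standard \cite{RT,Yang21}. Let $\theta=\theta_s$, and let $x$ be the action played on committing to $v$. Then $\big\|\|\theta\|x-\theta\big\|\le\big|\|\theta\|-\|v\|\big|+\|v-\theta\|\le2\|v-\theta\|$. So the regret per committed round is
\[
\|\theta\|-x^\top\theta=\frac{\big\|\|\theta\|x-\theta\big\|^2}{2\|\theta\|}\le\frac{2\|v-\theta\|^2}{\theta_{\min}}.
\]
Also, no round costs more than $2\theta_{\max}$. For RepE, (F1) gives $\BE\|v-\theta\|^2\le d/h$, so the regret is $\lesssim dh+\min\{N,Nd/h\}\lesssim dh$ by \eqref{eq:h}. RepT spends at most $r\lceil\sqrt N\rceil$ rounds sampling. If it gets to commit, then $\BE\|v-\theta\|^2\le\eps_s^2+r/\sqrt N$. Its regret is thus $\lesssim r\sqrt N+N\eps_s^2$. \qed

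\subsection{Proof of Lemma~\ref{lem:window}}

Fix a unit vector $u$. For an explored task $s$, let $a_s=\sqrt h\,u^\top\theta_s$ and $X_s=h(u^\top\hat\theta_s)(u^\top\hat\theta_s')-a_s^2$. Dropping the index, $X=(a+\zeta)(a+\zeta')-a^2$, where by (F1) each of $\zeta,\zeta'$ is $1$-sub-Gaussian given everything before its samples. Let $g$ be an independent standard Gaussian. Integrating out $\zeta'$ and then $\zeta$, we obtain for $|\mu|\le1/2$, conditionally on the past,
\begin{align*}
\BE e^{\mu X}&\le\BE e^{\mu a\zeta+\mu(a+\zeta)g}\le\BE e^{\mu ag+\mu^2(a+g)^2/2}\le e^{\mu^2a^2}\,\BE e^{\mu ag+\mu^2g^2}\\
&=\frac{1}{\sqrt{1-2\mu^2}}\exp\Big(\mu^2a^2+\frac{\mu^2a^2}{2(1-2\mu^2)}\Big)\le e^{2\mu^2(a^2+1)}.
\end{align*}
The decision to explore precedes the samples. Hence the product of $e^{\mu X_s-2\mu^2(a_s^2+1)}$ over the explored tasks of a fixed interval of indices has mean at most $1$. It exceeds $e^{d\Lambda}$ with probability at most $e^{-d\Lambda}$.

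Apply this to $\mu=\pm1/(4\gamma)$, all intervals, and all $u$ in a $T^{-2}$-net from (F3). The total failure probability is at most $2S^2(3T^2e^{-\Lambda})^d\le1/T$. Outside this event, every window $\CJ$ and net point $u$ satisfy
\[
\Big|\sum_{s\in\CJ}X_s\Big|\le\frac1{2\gamma}\Big(\sum_{s\in\CJ}a_s^2+w\Big)+4\gamma d\Lambda\le\frac12\sum_{s\in\CJ}a_s^2+5\gamma d\Lambda .
\]
With $\Delta=\hat W_\CJ-W_\CJ$, division by $h$ gives
\begin{equation}\label{eq:net}
|u^\top\Delta u|-\tfrac12u^\top W_\CJ u\le\xi/2 .
\end{equation}
Moving a unit vector $u$ to the nearest net point changes $u^\top Au$ by at most $2T^{-2}\|A\|$. Thus $(1-2T^{-2})\|\Delta\|\le(T+\xi)/2$, and so $\|\Delta\|\le T+\xi$. The same move therefore changes the left side of \eqref{eq:net} by at most $3/T+2\xi/T^2\le\xi/2$. Hence \eqref{eq:net} holds for all unit vectors with $\xi$ in place of $\xi/2$, which is \eqref{eq:sandwich}. \qed

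\subsection{Proof of Lemma~\ref{lem:potential}}

Split the $K$ explored tasks into $\lceil K/w\rceil$ consecutive windows, and fix one of them, $\CJ$. Any initial part $\CJ'$ of $\CJ$ has $\operatorname{rank}W_{\CJ'}\le r$, so it satisfies \eqref{eq:memory} by the upper bound in \eqref{eq:sandwich}. Since deletion starts from the oldest entry, no member of $\CJ$ is deleted before $\CJ$ is complete.

Thus, when a task $s\in\CJ$ begins, $\CM$ contains all earlier members of $\CJ$. Let $A_s=\xi I+\sum_{i\in\CJ,\,i<s}\theta_i\theta_i^\top$. The residual $z_s$ is orthogonal to the top $r$ eigenvectors of $\hat W_\CM$. The lower bound in \eqref{eq:sandwich} and the rule \eqref{eq:memory} therefore give
\[
z_s^\top A_sz_s\le\xi\eps_s^2+z_s^\top W_\CM z_s\le3\xi\eps_s^2+2z_s^\top\hat W_\CM z_s\le5\xi\eps_s^2 .
\]
By the Cauchy--Schwarz inequality, $\eps_s^4=(z_s^\top\theta_s)^2\le5\xi\eps_s^2\cdot\theta_s^\top A_s^{-1}\theta_s$. Hence
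\[
1+\frac{\eps_s^2}{5\xi}\le1+\theta_s^\top A_s^{-1}\theta_s=\frac{\det(A_s+\theta_s\theta_s^\top)}{\det A_s}.
\]
The product of these ratios over $\CJ$ telescopes to $\det(I+W_\CJ/\xi)$. This is at most $(1+T^2)^r$, because $W_\CJ$ has rank at most $r$. Since $\min\{1,y\}\le2\log(1+y)$ for $y\ge0$, the window $\CJ$ contributes at most $2r\log(1+T^2)\le r\Lambda$ to the sum. \qed

\subsection{Proof of Lemma~\ref{lem:probe}}

Condition on the history and drop the index $s$. The expected length of the probe is at most $\Lambda\,\BE\min\{N/(hU),N\}=\Lambda(N/h)(1+\log h)$. By \eqref{eq:h}, this proves the first claim.

The $j$th action has mean reward $\sigma_j^\top z/\sqrt d$. Moreover, $\BE(\sigma_j^\top z)^2=\eps^2$ and $\BE(\sigma_j^\top z)^4\le3\eps^4$. Given $U$, facts (F1) and (F2) show that, except with probability $4\Lambda e^{-\Lambda/2}+(13/16)^\Lambda\le1/T$, all $\Lambda$ noise averages are at most $\sqrt{\Lambda/n}$ in absolute value and
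\[
\eps/2\le\max_j|\sigma_j^\top z|\le\sqrt\Lambda\,\eps .
\]
On this event there is no alarm if $n\eps^2\le d$, and there is an alarm if $n\eps^2>36\Lambda d$.

(a) Since $n\eps^2\le d\rho/U$, an alarm on this event requires $U<\rho$.

(b) The claim is immediate if $N\eps^2<144\Lambda^2d$, so assume otherwise. Since $\lfloor y\rfloor>y/2$ for $y\ge1$, whenever $U\le\rho/(72\Lambda)$ we have
\[
n\eps^2>\min\Big\{\frac{d\rho}{2U},\frac{N\eps^2}{4\Lambda}\Big\}\ge36\Lambda d .
\]
Thus $p\ge\min\{1,\rho/(72\Lambda)\}-1/T$. If $\rho\ge72\Lambda$, then $(1-p)N\eps^2\le N\theta_{\max}^2/T\le\theta_{\max}^2$. If $\rho<72\Lambda$, then $N\eps^2=dh\rho\le72\Lambda(dh\,p+1)$, since $dh\le T$. \qed

\end{document}
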